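# Optimal Parent Divorcing in Bayesian Networks with Arbitrary Conditional Probability Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Parent divorcing lowers the indegree of a Bayesian network (BN) by routing the parents of a node through intermediate nodes. For a few families of conditional probability tables (CPTs), it is known to make inference efficient whenever the unmoralized network has small treewidth. We determine what divorcing, and any other exact inference method, can achieve for an arbitrary CPT. The answer depends on one number, the *cut rank* $\rho$ of the table.

If a query may be answered by subtracting two probabilities, then every BN of treewidth $t$ can be divorced with domain size $\rho$ and treewidth $O(t)$. For pathwidth $t$, inference then takes time $\rho^{t+O(1)}$, up to a polynomial factor. Our main theorem shows that copies of any CPT of cut rank $\rho$ can be assembled into a memory with $\rho$ states. Hence the base $\rho$ is optimal for every CPT. This holds unconditionally for divorcing, and under the Strong Exponential Time Hypothesis for all algorithms. We derive necessary and sufficient conditions for a class of CPTs to admit divorcing with bounded or polynomial domains and, under a nonuniform Exponential Time Hypothesis, fixed-parameter tractable inference. Finally, we show that forbidding the subtraction can cause an exponential loss.

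## 1 Introduction and Motivation

A **Bayesian network** (BN) describes a joint distribution by a directed acyclic graph together with one **conditional probability table** (CPT) for each node. General-purpose exact inference is exponential in the treewidth of the moral graph, in which the parents of each node form a clique [18]. One node with many parents therefore makes these methods impractical, even when the network is a tree.

The usual remedy is **parent divorcing** [22], which combines the parents a few at a time through new nodes. Rosenkrantz, Marathe, Qiu and Ravi [23] began its formal study. They showed that the indegree can always be reduced to two while the treewidth grows by a constant factor, although the new domains may be exponentially large. For $r$-symmetric CPTs, polynomial domains suffice, which gives efficient inference on unmoralized networks of bounded treewidth (see also [24]). They asked whether treewidth and domain size can be preserved together, and whether other formalisms for divorcing are useful.

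Behind these questions is a more basic one. *Which CPTs allow efficient inference on networks of small unmoralized treewidth, and can any method do better than divorcing?* Several kinds of local structure are known to help, including symmetry and causal independence. A list of sufficient conditions, however, leaves open that some other table has structure which an entirely different algorithm could exploit.

**Our contributions.** We answer this question for the exact computation of probabilities. Split the parents of a node into two sets. For each value of the node, the CPT then becomes a matrix. Add the ranks of these matrices and maximize over all splits. We call the result the **cut rank** $\rho$ of the CPT. Below, $t$ is the width of the unmoralized network, $n$ is its maximum indegree, and $s$ is the input size. Besides the tables under study, a network may contain AND gates and nodes with at most one parent.

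1. **Divorcing for arbitrary CPTs:** We introduce **signed embeddings** (Section 2.4), in which a probability in the old BN is proportional to a difference of two probabilities in the new one. Using known tensor decompositions, we divorce every BN with domain size $\rho$ and treewidth $2t+O(1)$ (Section 3). Inference takes time $\rho^{t+O(1)}s^{O(1)}$ on path decompositions and $\rho^{2t+O(1)}s^{O(1)}$ on tree decompositions.

2. **Every CPT can serve as a memory:** Our main theorem (Theorem 5.1) shows that copies of any CPT of cut rank $\rho$ simulate $p$ variables with $\rho$ states each, in pathwidth $p+O(1)$. The table need not be symmetric, deterministic or generic.

3. **Optimality:** For every CPT, the largest junction tree table after divorcing has $\rho^{t-O(1)}$ entries in the worst case (Theorem 6.1). Under the Strong Exponential Time Hypothesis, no algorithm runs in time $(\rho-\varepsilon)^t s^{O(1)}$ (Theorem 6.3). This gives the exact base of the exponent in terms of pathwidth for every finite set of CPTs. For symmetric CPTs with Boolean parents and for noisy-MAX gates, it gives the exact base in terms of treewidth as well.

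4. **A classification of classes of CPTs:** In each row below, the three conditions are equivalent (Corollary 6.2 and Theorem 6.4). The equivalence of the first two columns is unconditional. The third column assumes a nonuniform Exponential Time Hypothesis and mild conditions on how tables are described.

| Cut rank | Domain size after divorcing with treewidth $O(t)$ | Time for inference |
|---|---|---|
| $O(1)$ | $O(1)$ | $2^{O(t)}s^{O(1)}$ |
| $n^{o(1)}$ | $n^{o(1)}$ | $f(t)\,s^{O(1)}$ for some $f$ |
| $n^{O(1)}$ | $n^{O(1)}$ | $n^{f(t)}s^{O(1)}$ for some $f$ |

5. **Subtraction is necessary:** We give a BN of treewidth 2 and cut rank $O(n^2)$ for which every divorcing without subtraction has cost $2^{\Omega(n)}$ (Theorem 6.5). Its CPT even has *nonnegative* rank $O(n^2)$ across every split. So replacing rank by nonnegative rank does not give a corresponding theory for purely probabilistic divorcing.

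## 2 Preliminaries

### 2.1 Bayesian Networks and Inference Problems

All domains are finite, all CPT entries are rational, and logarithms have base 2. We write a CPT as $K(y\mid x)$, where $y$ is a value of the node and $x$ is an assignment to its parents. The restriction of $x$ to a set $S$ of parents is $x_S$.

A **configuration** assigns values to all nodes, and its probability is the product of the corresponding CPT entries. An **observation** assigns values to some nodes. The problem PROB asks for the exact probability of an observation. Conditional probabilities are ratios of two such values.

A node is **elementary** if it has at most one parent or is the AND of two Boolean parents. Let $\mathcal F$ be a class of CPTs, and let $d\ge2$ be the largest domain size of a node or parent in $\mathcal F$. We always assume that $d$ is finite. An **$\mathcal F$-network** is a BN with domain sizes at most $d$ in which each node is elementary or has a CPT from $\mathcal F$.

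Large CPTs are given by succinct descriptions. An **evaluator** is a polynomial-time algorithm that takes such a description and rational distributions for independent parents, and returns the distribution of the node. This is PROB on a star, so any efficient inference algorithm supplies an evaluator.

### 2.2 Tree Decompositions

A **tree decomposition** of a BN is a tree of sets of nodes, called **bags**. Both ends of each edge must lie in a common bag, and the bags containing any node must form a nonempty subtree. Its **width** is the largest bag size minus one. It is a **path decomposition** if the tree is a path. Treewidth and pathwidth are the corresponding minimum widths.

As in [23], these notions refer to the unmoralized graph. Algorithms receive a decomposition as part of an input of total length $s$.

A decomposition is **moral** if each node lies in a bag together with all its parents. The **cost** of a BN is the least $W$ for which some moral decomposition has at most $W$ joint states in each bag. Given that decomposition, the junction tree algorithm solves PROB in time $Ws^{O(1)}$ [18].

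We use three standard facts.

* A BN with indegree at most two, domain size $D$ and treewidth $t$ has cost at most $D^{3(t+1)}$. To see this, add to each bag the parents of its nodes.
* By duplicating bags, we may assume that the tree has maximum degree three and that each node of the BN is assigned its own leaf containing it.
* A tree of maximum degree three with $q\ge2$ marked leaves has an edge with at least $q/3$ marked leaves on each side.

### 2.3 Related Work

Causal independence is used to speed up inference in [13, 26]. Factorizations of CPTs with negative entries appear in the work of Díez and Galán [7] and Savický and Vomlel [25]; see [12] for a recent treatment. De Colnet, Szeider and Zhang [6] obtain fixed-parameter model counting for constraints that have decision diagrams of constant width in every variable order. These works give sufficient conditions for tractability.

The decomposition in Section 3 is the hierarchical tensor format [11], recently studied for Boolean functions in [5]. Constructing it from evaluations follows the learning of multiplicity automata [2]. We claim no novelty for that linear algebra.

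Kwisthout, Bodlaender and van der Gaag [17] show, under a complexity hypothesis, that small moral treewidth is necessary for efficient inference when CPTs are unrestricted. They fix the graphs and choose the tables, whereas we fix the table and choose the graphs.

Tight bases for algorithms on graphs of small width were introduced in [20], from which we take the grouping of variables in Theorem 6.3. Such bounds are known for counting problems with symmetric $0/1$ constraints [10, 21]. The closest idea to ours is that of Curticapean, Lindzey and Nederlof [3]. They pass states through repeated copies of a particular matrix and turn its rank into a lower bound for counting Hamiltonian cycles. To our knowledge, no matching lower bound was known for arbitrary CPTs.

Exponential gaps between signed and nonnegative representations are known for matrices [9] and probabilistic circuits [19]. Section 6.3 combines the squared function used in [9], the multiparty disjointness promise of [1], and an induction modeled on Kaibel and Weltge [16]. Related gaps between two-party and three-party communication appear in [8].

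### 2.4 Cut Rank and Signed Embeddings

For a set $S$ of parents, let $K_y^S$ be the matrix with entries $K(y\mid x)$, whose rows are indexed by $x_S$ and whose columns are indexed by assignments to the other parents.

**Definition 2.1.** *The **cut rank** of a CPT $K$ is*
$$\rho(K)=\max_S\sum_y \operatorname{rank}K_y^S .$$
*For a BN $G$, let $\rho(G)$ be the maximum of 2, its domain sizes, and the cut ranks of its CPTs. For a class $\mathcal F$, let $\rho_{\mathcal F}(n)$ be the maximum of $3$, $d$, and the cut ranks of the members with at most $n$ parents. Put $\rho_{\mathcal F}=\sup_n\rho_{\mathcal F}(n)$.*

Here are some examples.

* AND has cut rank 3. A node with $d$ values and at most one parent has cut rank at most $d$, with equality for a uniform source.
* A **noisy-MAX** node is the maximum of contributions in $\{1,\dots,d\}$, generated independently by its parents. Its probability of being at most $y$ is a product over the parents. Hence its cut rank is at most $2d-1$, with equality for the maximum of two $d$-valued parents. Noisy-OR is the case $d=2$.
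* A Boolean CPT is **$r$-symmetric** if it depends only on the numbers of ones in $r$ classes of parents. Its cut rank is at most $2(n+1)^r$. Testing whether each of $r$ classes of size $2h$ contains exactly $h$ ones has cut rank at least $(h+1)^r$.
* The exponential lower bounds of [23] use a table that is affine in its Boolean parents. Its cut rank is at most 4.

The last example indicates that a more permissive formalism is needed.

**Definition 2.2.** *A BN $G(V,E)$ has a **signed embedding** in a BN $G'(V',E')$ if $V\subseteq V'$, with unchanged domains, and the following holds. There are an observation $e$ on nodes of $V'-V$, a Boolean node $\sigma\in V'-V$, and a constant $C>0$ such that every configuration $c$ of $G$ satisfies*
$$\Pr\nolimits_G\{c\}=C\big(\Pr\nolimits_{G'}\{c,e,\sigma=0\}-\Pr\nolimits_{G'}\{c,e,\sigma=1\}\big).\tag{1}$$
*The embedding is **positive** if $\sigma=0$ with probability one.*

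Summing (1) reduces a PROB query on $G$ to two queries on $G'$. An embedding in the sense of [23] preserves the marginal distribution on $V$ [23, Lemma 2.3]. After adding a constant node $\sigma$, it is therefore a positive embedding. Our lower bounds apply to these embeddings too.

**Lemma 2.3.** *Suppose $G$ has a signed embedding in $G'$. Take a moral decomposition of $G'$ with at most $W$ joint states in each bag, and assign each node of $G$ to a bag containing it. Deleting $k$ tree edges divides the nodes of $G$ into $k+1$ parts. Then $\Pr_G$ is a sum of at most $W^k$ products, each having one factor for each part. For a positive embedding, the factors are nonnegative.*

**Proof:** The right side of (1) is a sum, over the values of $V'-V$, of a product of $C$, CPT entries, indicators for $e$, and $(-1)^\sigma$. The last factor can be omitted for a positive embedding. Place each factor in a bag containing its variables.

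Call a node shared if it lies in both end bags of a deleted edge. The shared nodes have at most $W^k$ joint values, and every other node occurs in only one component. For each joint value, substitute it into all factors. For each shared node of $G$, put the indicator of its substituted value in that node's own part. The remaining sum now splits into a product over the components. ■

## 3 Treewidth Preserving Divorcing for Arbitrary CPTs

A **factor** is a rational-valued function of some nodes, given as a table. We first show how to express factors by elementary nodes.

**Lemma 3.1.** *Let $H$ be a BN with a tree decomposition, and let $\psi_1,\dots,\psi_k$ be factors, each having its variables in one bag. In polynomial time, one can add Boolean elementary nodes to obtain a BN $H'$, an observation $e$, a node $\sigma$, and a constant $Z>0$ such that*
$$\Pr\nolimits_{H'}\{c,e,\sigma=0\}-\Pr\nolimits_{H'}\{c,e,\sigma=1\}=\frac1Z\Pr\nolimits_H\{c\}\prod_j\psi_j(c)$$
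*for every configuration $c$ of $H$. The BN $H'$ has a decomposition whose bags are old bags together with $O(1)$ new nodes. Each new node shares a bag with all its parents, and a path decomposition remains a path decomposition.*

**Proof:** For each factor $\psi$, put $Z_\psi=\max(1,\max|\psi|)$. For each assignment $a$ to its variables, compute the indicator $I_{\psi,a}$ using one-parent tests and a chain of AND nodes. Give this indicator a Boolean child. The child equals 1 with probability $|\psi(a)|/Z_\psi$ if $I_{\psi,a}=1$, and with probability 1 otherwise.

Let $e$ set all these children to 1. Let $\sigma$ be the parity of the indicators with $\psi(a)<0$. Exactly one indicator of each factor equals 1, so the identity holds with $Z=\prod_\psi Z_\psi$.

Make the decomposition rooted and binary, rooting a path at one end. Replace each bag by a path of copies, and build its indicators one after another along that path. Accumulate the parity from the leaves toward the root, using a constant number of AND and NOT nodes for each addition. Only $O(1)$ new nodes are needed in any bag. ■

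**Theorem 3.2.** *Let $G$ have a tree decomposition of width $t$, and put $\rho=\rho(G)$. Then $G$ has a signed embedding in a BN $G'$ with indegree at most two, domain size at most $\rho$, treewidth at most $2t+O(1)$, and cost $O(\rho^{2t+3})$. If the given decomposition is a path, the cost is $O(\rho^{t+2})$.*

*Alternatively, all new nodes can be made Boolean, with treewidth $O((t+1)\log\rho)$.*

**Proof:** We first decompose one CPT $K$. Fix a value $y$ and a set $S$ of parents. A distribution $\beta$ on assignments to $S$ determines a row $K(y\mid\beta,\cdot)$, namely the corresponding average of the rows of $K_y^S$. Choose product distributions $\beta^S_{y,j}$ whose rows form a basis of the row space; point masses suffice. Define coordinates by
$$K(y\mid x_S,\cdot)=\sum_j\alpha^S_{y,j}(x_S)\,K(y\mid\beta^S_{y,j},\cdot).\tag{2}$$

For disjoint $S$ and $S'$, apply (2) to both sets and compare coordinates for $S\cup S'$. This gives
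$$\alpha^{S\cup S'}_{y,k}(x_S,x_{S'})=\sum_{j,j'}\mu_y(j,j',k)\,\alpha^S_{y,j}(x_S)\,\alpha^{S'}_{y,j'}(x_{S'}),\tag{3}$$
where $\mu_y(j,j',\cdot)$ lists the coordinates of the row of $\beta^S_{y,j}\times\beta^{S'}_{y,j'}$. Similarly, for a parent $u\notin S$ with value $a$,
$$\alpha^{S\cup\{u\}}_{y,k}(x_S,a)=\sum_j\nu_y(j,a,k)\,\alpha^S_{y,j}(x_S),\tag{4}$$
where $\nu_y(j,a,\cdot)$ lists the coordinates of the row of $\beta^S_{y,j}$ with $u$ set to $a$. Call $(y,j)$ a **state** for $S$. There are at most $\rho$ states for each $S$.

Convert the given decomposition to a nice one of the same width [4, Chapter 7]. Its root and leaves have empty bags. Each step toward the root introduces a node, introduces an edge within the bag, forgets a node, or joins two equal bags. Each edge is introduced once and each node is forgotten once. A path decomposition needs no joins.

For each node $v$ in the current bag, keep a variable ranging over the states of $v$ for $S$. Here $S$ is the set of parents whose edges to $v$ have been introduced in the current subtree. The steps are handled as follows.

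1. When $v$ is introduced, create its variable for $S=\varnothing$. Here $\alpha^\varnothing_{y,1}=1$.
2. When an edge $(u,v)$ is introduced, create a new variable for $v$. Add the factor $\nu$ from (4) on the old and new variables of $v$ and the current variable of $u$. The value $a$ is the first component of the state of $u$.
3. At a join, create a new variable for each $v$ in the bag, and add the factor $\mu$ from (3).
4. When $v$ is forgotten, $S$ contains all its parents. Add a factor on its state $(y,1)$ and the original node $v$. This factor is $K(y\mid\beta^S_{y,1})$ if $v=y$, and zero otherwise.

The factors in steps 2 and 3 are zero unless the states of $v$ have the same first component.

Fix a configuration $c$ of $G$, and sum the product of all factors over the state variables. Every first component is forced to agree with $c$. The sums over second components then separate for different nodes $v$. By (2)–(4), the sum for $v$ is its CPT entry under $c$. This includes a value with no states, whose CPT entries are all zero. Thus the total is $\Pr_G\{c\}$.

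Steps 1, 2 and 4 need bags of at most $t+2$ variables. A join needs at most $2t+3$ if its nodes are processed one at a time. Make all state variables and original nodes independent uniform sources, and apply Lemma 3.1. This gives the signed embedding, with a moral decomposition satisfying the stated bounds.

For the last assertion, first encode each state by $\lceil\log\rho\rceil$ bits, and let the factors vanish on unused codes. ■

**Theorem 3.3.** *If the CPTs have an evaluator, the embedding of Theorem 3.2 can be constructed in randomized time $(\rho s)^{O(1)}$ with bounded error. Hence PROB takes time $\rho^{2t+O(1)}s^{O(1)}$ on tree decompositions and $\rho^{t+O(1)}s^{O(1)}$ on path decompositions. For $\mathcal F$-networks with $\mathcal F$ fixed and finite, the algorithm is deterministic.*

**Proof:** For each required pair $(S,y)$, draw $q$ product distributions on $S$ and $q$ on the other parents. Each marginal is obtained by normalizing independent uniform weights from $\{1,\dots,\Lambda\}$. Use the evaluator to compute the resulting $q\times q$ matrix.

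Before normalization, a minor of order $\min(q,\operatorname{rank}K_y^S)$ is a polynomial of degree at most $qn$ in the weights. It is nonzero, as a suitable choice of point masses shows. By the Schwartz–Zippel lemma, the sampled matrix has this rank with probability at least $1-qn/\Lambda$.

Double $q$ until the sampled rank is less than $q$. Take $\Lambda=q^2s^a$ for a sufficiently large constant $a$. A union bound shows that all sampled ranks are correct with probability at least $2/3$. In that case, a maximal nonsingular submatrix supplies a basis of rows, and its columns suffice to compute the coordinates of any row. Thus $\mu$ and $\nu$ are found by further evaluations and Gaussian elimination. All numbers have $(\rho s)^{O(1)}$ bits.

Now run the junction tree algorithm on $G'$. For a fixed finite class, Gaussian elimination on the explicit tables replaces the sampling. ■

## 4 Symmetric and Noisy-MAX CPTs

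For two common families, joins cause no loss in the base of the exponent. Part (a) below rests on the factorization of [7, 25].

**Theorem 4.1.** *Suppose a tree decomposition of width $t$ is given.*

*(a) For fixed $d$, PROB takes time $(2d-1)^ts^{O(1)}$ on networks of noisy-MAX and elementary nodes with domain sizes at most $d$.*

*(b) If $\mathcal F$ is a finite set of CPTs that are symmetric in their Boolean parents, PROB takes time $\rho_{\mathcal F}^{\,t}s^{O(1)}$ on $\mathcal F$-networks.*

**Proof:** Suppose each CPT has an expansion
$$K(y\mid x)=\sum_{j=1}^{k_y}\gamma_{y,j}\prod_u g_{y,j,u}(x_u),\qquad\sum_y k_y\le q.$$
Replace each node by a variable ranging over the pairs $(y,j)$. All factors now lie on single nodes or edges of the original graph. Dynamic programming on the given decomposition therefore uses tables with at most $q^{t+1}$ entries. Elementary nodes have such expansions with $q\le\max(3,d)$, and noisy-MAX nodes have them with $q=2d-1$. This proves (a).

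For (b), identify the symmetric function $K(y\mid\cdot)$ with a binary form of degree $n$. Under this identification, a product $\prod_u g(x_u)$ corresponds to the $n$th power of a linear form. Let $k$ be the rank of $K_y^S$ for $|S|=\lfloor n/2\rfloor$. Sylvester's theorem [14, Section 1.3] states that, over the algebraic numbers, the form equals
$$\sum_i \ell_i^{\,n-k_i+1}h_i,$$
where $\ell_i$ is linear, $h_i$ has degree $k_i-1$, and $\sum_i k_i=k$.

Choose a linear form $\ell_i'$ independent of $\ell_i$. The $i$th summand is a combination of the derivatives of orders less than $k_i$ of $(\ell_i+\xi\ell_i')^n$ at $\xi=0$. By finite differences, it agrees up to $O(\xi)$ with a combination of the $k_i$ powers $(\ell_i+j\xi\ell_i')^n$, $0\le j<k_i$. The coefficients are Laurent polynomials in $\xi$.

We thus obtain expansions of $K+O(\xi)$ with $q\le\rho_{\mathcal F}$, over a fixed number field. Run the dynamic program over Laurent polynomials and return the constant term. Degrees and coefficient lengths remain polynomial in $s$. ■

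## 5 Using an Arbitrary CPT as a Memory

A node can stay in a bag while its parents are introduced and forgotten one at a time. It can therefore carry information through a decomposition while occupying one position in the bag. We show that all $\rho$ dimensions of this information can be used. The difficulty is that each copy of the CPT distorts the information, and this distortion must be undone using only a constant number of additional positions.

Consider variables $z_1,\dots,z_p$ with values in $[\rho]=\{1,\dots,\rho\}$. A **literal** is a condition $z_i\in S$ with $S\subseteq[\rho]$. A **formula** is a conjunction of disjunctions of literals. Every Boolean function on $[\rho]^p$ is expressed by a formula.

**Theorem 5.1.** *There is an absolute constant $c_0$ with the following property. Let $K$ be any CPT, with $n$ parents and cut rank $\rho$, and let $f_1,\dots,f_q$ be formulas on $[\rho]^p$. Then there is a $\{K\}$-network $G$ of pathwidth at most $p+c_0$, with Boolean nodes $o_1,\dots,o_q,\sigma$, an observation $e$, and a constant $C>0$, such that*
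$$C\big(\Pr\nolimits_G\{o=a,e,\sigma=0\}-\Pr\nolimits_G\{o=a,e,\sigma=1\}\big)=\big|\{z:f_j(z)=a_j\text{ for all }j\}\big|\tag{5}$$
*for every $a\in\{0,1\}^q$.*

*Suppose $K$ has domain sizes at most $d$, and its entries have a common denominator of $\kappa$ bits. Then there is an advice string of length $((n+2)d\rho\kappa)^{O(1)}$, depending only on $K$, from which $G$ and its decomposition can be computed. The time is polynomial in $p$ and the lengths of the advice, the description of $K$, and the formulas.*

**Proof:** Choose a split $(A,B)$ of the parents that attains the cut rank. Let $M$ be the block diagonal matrix with blocks $K_y^A$. Its rows are indexed by pairs $(x_A,y)$, its columns by pairs $(x_B,y)$, and its rank is $\rho$.

Let $m_1,\dots,m_\rho$ be columns of $M$ that form a basis of its column space $U$. Let $\mathcal E$ be the space of square matrices whose rows and columns all lie in $U$. This is a copy of the algebra of linear maps on $U$, and the matrices $m_im_{i'}^{\mathsf T}$ form a basis of it. Put
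$$Q=MM^{\mathsf T},\qquad L=\rho^2.$$
Over the rationals, $MM^{\mathsf T}$ has the same rank as $M$. Thus $Q$ is an invertible element of $\mathcal E$.

**Claim 5.1:** *There are matrices $Z_1,\dots,Z_L$, each of the form $m_im_{i'}^{\mathsf T}$, such that the matrices*
$$R_j=Q^{j-1}Z_jQ^{L-j}\qquad(1\le j\le L)$$
*form a basis of $\mathcal E$.*

**Proof of Claim 5.1:** For each $j$, the map $Z\mapsto Q^{j-1}ZQ^{L-j}$ is a linear bijection of $\mathcal E$. The images of the matrices $m_im_{i'}^{\mathsf T}$ therefore span $\mathcal E$. Since $\dim\mathcal E=L$, one of these images lies outside the span of $R_1,\dots,R_{j-1}$. Choose it as $R_j$. □

We now describe a BN together with factors, which Lemma 3.1 will convert to nodes. Each copy of $K$ has its own independent uniform parents. All other variables are uniform Boolean sources. The probabilities of the sources contribute a fixed positive constant, which we omit.

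**Cells.** A cell consists of two nodes with CPT $K$. Denote their values and parent assignments by $(y,x_A,x_B)$ and $(y',x'_A,x'_B)$. Suppose factors contribute a weight $J[(x_B,y),(x'_B,y')]$. After summing over $x_B$ and $x'_B$, the weight of the cell is
$$(MJM^{\mathsf T})[(x_A,y),(x'_A,y')].$$

A cell has two modes. In the **idle** mode, we require $(x_B,y)=(x'_B,y')$, so its matrix is $Q$. In the **active** mode, we require these two pairs to equal two prescribed column indices, so its matrix is a prescribed $m_im_{i'}^{\mathsf T}$. In either mode, the requirement is a conjunction of conditions on pairs of corresponding coordinates. We use one factor for each such pair, which also reads the bits specifying the mode.

We connect consecutive cells by equating the pair $(x'_A,y')$ of the first with the pair $(x_A,y)$ of the second, again one coordinate at a time. This multiplies their matrices.

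**Claim 5.2:** *Let $O_0,O_1\in\mathcal E$, and let $b$ be a Boolean variable. There is a sequence of $L$ cells, with additional Boolean variables, whose matrix is $O_b$ after its internal variables are summed out.*

**Proof of Claim 5.2:** By Claim 5.1, write $O_b=\sum_j\lambda_{b,j}R_j$. Introduce bits $h_0,\dots,h_L$, with factors forcing $h_0=0$ and $h_L=1$. Cell $j$ is active, with matrix $Z_j$, when $(h_{j-1},h_j)=(0,1)$. Otherwise it is idle.

Add a factor on $(b,h_{j-1},h_j)$ that equals $\lambda_{b,j}$ when the last two bits are $(0,1)$, zero when they are $(1,0)$, and one otherwise. Every contributing assignment has exactly one active cell. If this is cell $j$, its contribution is $\lambda_{b,j}R_j$. Summing over $j$ proves the claim. □

We call this sequence a **gate** controlled by $b$.

**Tracks.** Let $N$ have columns $m_1,\dots,m_\rho$, and put $N^+=(N^{\mathsf T}N)^{-1}N^{\mathsf T}$, so that $N^+N=I$. For $S\subseteq[\rho]$, let $D_S$ be the diagonal indicator matrix of $S$. A **read of $S$** is a gate with
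$$O_1=ND_SN^+,\qquad O_0=N(I-D_S)N^+.$$

Write $\mathbf 1$ for an all-ones vector of the appropriate length. Since $m_1$ is nonnegative and nonzero, the vector $w=m_1/(\mathbf 1^{\mathsf T}m_1)$ is defined. It lies in $U$ and satisfies $\mathbf 1^{\mathsf T}w=1$.

A **track** starts with a gate having $O_0=O_1=w\mathbf 1^{\mathsf T}N^+$. It continues with reads of sets $S_1,\dots,S_k$, controlled by bits $b_1,\dots,b_k$. It ends with a gate having $O_0=O_1=N\mathbf 1w^{\mathsf T}$. The first and last gates need no control bit. All these matrices belong to $\mathcal E$.

Fix the control bits and sum over all other variables of the track. Summing over the two free ends multiplies the product of the gates by $\mathbf 1^{\mathsf T}$ on the left and by $\mathbf 1$ on the right. The factors $N^+N$ cancel, leaving the sum of the entries of a product of diagonal indicator matrices. The result is
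$$\big|\{z\in[\rho]:\ b_j=1\iff z\in S_j\text{ for all }j\}\big|.\tag{6}$$
Thus a track behaves exactly like a variable with $\rho$ values that can be read any number of times.

**The network.** Use one track for each $z_i$. Go through the formulas one literal at a time. For a literal $z_i\in S$, append a read of $S$, with a fresh control bit, to track $i$. Use chains of Boolean variables, constrained by $0/1$ factors, to accumulate the value of the current disjunction and of the current formula. Let $o_j$ be the final value of $f_j$.

By (6), the total weight of $o=a$ is the right side of (5). Lemma 3.1 now gives $G$.

**Width.** Lay out the starting gates, then the reads in the order just described, and then the ending gates. Keep the most recent $K$-node of each track in the bag. To advance a track from a node $v$ to the next node $v'$, first add $v'$. Next, add and remove the connected pairs of their parents, one pair at a time. Then remove $v$. The unconnected parents at the ends of a track are also added and removed one at a time.

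Besides the $p$ retained nodes, a bag needs one further $K$-node, two parents, two bits $h_{j-1},h_j$, one control bit, and a constant number of accumulator bits. Every edge and every factor is covered. Lemma 3.1 adds only an absolute constant to the width.

**Size.** Each gate has $2\rho^2$ copies of $K$. The advice lists the split, the column indices for the $Z_j$, and expansions in the basis $(R_j)$ of the two end matrices and of each $ND_{\{z\}}N^+$. Coefficients for any read are sums of the last of these.

To bound the advice length, represent $O\in\mathcal E$ by the $\rho\times\rho$ matrix $N^+ON$. Each entry of $N^{\mathsf T}\mathbf 1$, $N^{\mathsf T}N$ and $N^{\mathsf T}QN$ is a sum of at most $d^{O(n+1)}$ products of at most four entries of $K$. It therefore has $O(\kappa+(n+1)\log d)$ bits. The coefficients are obtained from these matrices by inversion, products of length at most $\rho^2$, and linear systems of order $\rho^2$. Their lengths satisfy the stated bound. ■

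## 6 Lower Bound Results

### 6.1 Lower Bounds for Divorcing

The following result uses no complexity assumption. It places no restriction on the number of new nodes, the directions of the edges, or the decomposition of the new BN.

**Theorem 6.1.** *For every CPT $K$ of cut rank $\rho\ge2$ and every $p\ge1$, there is a $\{K\}$-network $G$ of pathwidth at most $p+c_0$ such that every BN in which $G$ has a signed embedding has cost at least $\rho^p/4$.*

**Proof:** Encode $[\rho]^p$ injectively in $\mathbb F_2^k$. Apply Theorem 5.1 with one output for each of the $2^k$ linear forms of this encoding.

Suppose the resulting network has a signed embedding in a BN of cost $W$. By the facts in Section 2.2, a corresponding moral decomposition has an edge with at least one third of the outputs assigned to each side. Lemma 2.3 expresses $\Pr_G$ as a sum of $W$ products across this edge. Imposing the observation of $G$, multiplying by its sign, and summing out the nodes other than the outputs all preserve this form. Hence the right side of (5), regarded as a matrix across the edge, has rank at most $W$.

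The outputs together determine $z$, so this is a $0/1$ matrix with $\rho^p$ ones. Any third of the linear forms spans a space of codimension at most one. The outputs on either side therefore determine $z$ up to two possibilities. Thus each row and each column has at most two ones.

Repeatedly choose a one in a remaining row, and discard all rows with a one in its column. Each step discards at most four ones. The chosen entries form the diagonal of a triangular submatrix, so $W\ge\rho^p/4$. ■

**Corollary 6.2.** *Suppose every $\mathcal F$-network with indegree at most $n$, where $n\ge2$, and treewidth at most $t$ has a signed embedding with indegree at most two, domain size at most $D(n)$, and treewidth at most $g(t)$. Then $\rho_{\mathcal F}(n)\le D(n)^{O(1)}$. Conversely, $D(n)=\rho_{\mathcal F}(n)$ and $g(t)=2t+O(1)$ are achievable.*

*In particular, the maximum domain size can be preserved while the treewidth grows by at most a constant factor if and only if $\rho_{\mathcal F}$ is finite.*

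**Proof:** Theorem 6.1 with $p=1$ gives $\rho(K)\le4D(n)^{3(g(c_0+1)+1)}$ for every member $K$ with at most $n$ parents. The converse is Theorem 3.2. Its Boolean version gives sufficiency in the last assertion. ■

Symmetric Boolean CPTs have unbounded cut rank. The question in [23] about preserving both treewidth and domain size therefore has a negative answer already for these tables.

### 6.2 Lower Bounds for All Inference Algorithms

The **Strong Exponential Time Hypothesis** (SETH) states that there is no $\delta>0$ such that, for every $k$, satisfiability of $k$-CNF formulas on $m$ variables can be decided in time $O((2-\delta)^m)$ [15].

**Theorem 6.3.** *Let $\mathcal F$ be any finite set of CPTs, and put $\rho=\rho_{\mathcal F}$. On $\mathcal F$-networks with a given path decomposition of width $t$, PROB can be solved in time $\rho^ts^{O(1)}$. Unless SETH fails, it cannot be solved in time $(\rho-\varepsilon)^ts^{O(1)}$ for any $\varepsilon\in(0,1)$.*

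**Proof:** The upper bound is Theorem 3.3. For the lower bound, choose a CPT $K$ of cut rank $\rho$. It can be taken to be a member of $\mathcal F$, the AND table, or a uniform source with $d$ values. In each case, a $\{K\}$-network is an $\mathcal F$-network.

Suppose the faster algorithm exists. Choose $g$ with $(\rho-\varepsilon)^g<\rho^g/2$, and put $h=\lfloor g\log\rho\rfloor$. Then $(\rho-\varepsilon)^{g/h}<2$. Fix a surjection $[\rho]^g\to\{0,1\}^h$.

Given a $k$-CNF formula on $m$ variables, use this surjection to represent its assignments by $p=g\lceil m/h\rceil$ variables with values in $[\rho]$. Each clause depends on at most $gk$ of them, so it is a conjunction of at most $\rho^{gk}$ disjunctions of literals.

Apply Theorem 5.1 to the resulting formula. Since $K$ is fixed, the advice is a constant string. The original formula is satisfiable exactly when the difference in (5) is positive for $o_1=1$. Two PROB queries thus decide satisfiability in time
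$$(\rho-\varepsilon)^{gm/h}\,m^{O(1)}.$$
The base is less than 2 and is independent of $k$, contradicting SETH. ■

A path decomposition is a tree decomposition, so both bounds of Theorem 4.1 are also optimal under SETH. For part (a), apply the theorem to the maximum of two $d$-valued parents. In particular, the optimal base for noisy-OR and elementary Boolean nodes is 3. The example in Section 2.4 also shows that, for fixed $r$, the base for $r$-symmetric CPTs with $n$ parents must grow as $\Omega(n^r)$.

We next consider infinite classes. Call $\mathcal F$ **admissible** if it has an evaluator and each member with $n$ parents has a description and a common denominator of $(n+2)^{O(1)}$ bits. An arbitrary class may have very few members of large cut rank, and these may be hard to find. We therefore use the following **nonuniform Exponential Time Hypothesis**: there is $\delta>0$ such that, for all sufficiently large $m$, Boolean circuits for 3-SAT on $m$ variables have size at least $2^{\delta m}$.

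**Theorem 6.4.** *Assume the nonuniform Exponential Time Hypothesis, and let $\mathcal F$ be admissible. Consider $\mathcal F$-networks with indegree at most $n$, where $n\ge2$, and a given tree decomposition of width $t$. Then PROB has a bounded-error randomized algorithm with running time*

*(a) $2^{O(t)}s^{O(1)}$ if and only if $\rho_{\mathcal F}(n)=O(1)$;*

*(b) $f(t)s^{O(1)}$, for some function $f$, if and only if $\rho_{\mathcal F}(n)=n^{o(1)}$;*

*(c) $n^{f(t)}s^{O(1)}$, for some function $f$, if and only if $\rho_{\mathcal F}(n)=n^{O(1)}$. In this case one can take $f(t)=O(t)$.*

**Proof:** Sufficiency follows from Theorem 3.3. For (b), fix any constant $a$. For each $t$, we have $\rho_{\mathcal F}(n)^{2t+a}\le n$ for all but finitely many $n$, and the exceptions are absorbed into $f(t)$.

For necessity, suppose PROB takes time $\tau(t,n)s^{O(1)}$, with $\tau$ nondecreasing. Take $K\in\mathcal F$ with at most $n$ parents and cut rank $\rho\ge2$. Let each of $p$ variables in $[\rho]$ represent $\lfloor\log\rho\rfloor$ bits through a surjection. A 3-CNF formula on
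$$m=p\lfloor\log\rho\rfloor$$
bits is then a formula in the sense of Section 5, with $O(m^3)$ literals.

Apply Theorem 5.1 and hardwire its advice. Amplify the PROB algorithm and fix random bits that work for all these formulas. This gives a 3-SAT circuit of size at most $(\tau(p+c_0,n)\,n\rho p)^b$, where $b$ is independent of $K$ and $p$. Since $m\ge\frac12p\log\rho$, the hypothesis gives a constant $\gamma>0$ such that
$$\rho^{\gamma p}\le\tau(p+c_0,n)\,n\rho p\tag{7}$$
whenever $m$ is sufficiently large.

In case (a), fix $K$ and let $p$ tend to infinity. Taking $p$th roots in (7) bounds $\rho$ independently of $K$.

In case (b), fix any $p>1/\gamma$. Inequality (7) applies to all members with sufficiently large cut rank, and gives $\rho_{\mathcal F}(n)=O(n^{1/(\gamma p-1)})$. Since $p$ is arbitrary, $\rho_{\mathcal F}(n)=n^{o(1)}$.

In case (c), fix $p\ge2/\gamma$. Then (7) gives $\rho\le p\,n^{f(p+c_0)+1}$ for all members with sufficiently large cut rank. ■

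### 6.3 Lower Bounds for Positive Embeddings

The **nonnegative rank** of a matrix is the least number of nonnegative rank-one matrices that sum to it. One might expect that small nonnegative rank across every split yields a positive version of Theorem 3.2. This fails by an exponential margin.

**Theorem 6.5.** *For every sufficiently large $n=3m$, there is a Boolean BN $G$ of treewidth 2 with the following properties.*

*(a) One node has $n$ parents, and each matrix $K_y^S$ of its CPT has nonnegative rank $O(n^2)$. The other $n$ nodes have at most one parent each.*

*(b) Every BN in which $G$ has a positive embedding has cost $2^{\Omega(n)}$.*

By Theorem 3.2, this BN has a signed embedding of polynomial cost.

**Proof:** Divide the parents into $m$ triples. Let $u_i$ indicate that triple $i$ has three ones, and let $v_i$ indicate that it has exactly two. Define
$$F(x)=\Big(1-\sum_i u_i\Big)^2+2m\sum_i v_i,\qquad K(1\mid x)=\frac{F(x)}{1+3m^2}.$$
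Connect the parents in a directed path, in an order to be chosen below. The first is uniform, and each later one equals its predecessor with probability $2/3$. The resulting graph has treewidth 2.

*Part (a).* A nonnegative function of at most six bits has nonnegative rank at most 64 across any split. The identity
$$1+3m^2-F=2\sum_i u_i+\sum_{i,j}(1-u_iu_j)+2m\sum_i(1-v_i)$$
therefore shows that $K$ is a CPT and proves the assertion for $y=0$.

For $y=1$, fix a split. In each triple, choose two bits on the same side, and let $u_i'$ be their AND. Put $\Delta_i=u_i'-u_i$, so that $0\le\Delta_i\le v_i$. Expanding gives
$$F=\Big(1-\sum_i u_i'\Big)^2+\sum_i\Delta_i\Big(2+\sum_j(2-u_j-u_j')\Big)+2m\sum_i(v_i-\Delta_i).$$
The matrix of the first term has at most $m+1$ distinct rows. The remaining terms are a sum of $O(m^2)$ nonnegative functions of at most six bits. This proves (a).

*Part (b).* Call an assignment **light** if each triple has at most one 1. Call it **critical** if one triple is $111$ and the remaining triples are light. Then $F=1$ on light assignments and $F=0$ on critical ones.

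Suppose each of three parties holds one bit from each of $k$ triples. A **box** is a Cartesian product of three sets of assignments, one for each party.

**Claim 6.1:** *A box with no critical assignment contains at most $3^k$ light assignments.*

**Proof of Claim 6.1:** The case $k=0$ is immediate. For $k\ge1$, let $R$ be such a box. For $j=1,2,3$, let $R_j$ consist of the assignments to the first $k-1$ triples that extend to a member of $R$ by $000$ or by the $j$th unit vector. Each $R_j$ is a box with no critical assignment.

Fix a light assignment $a$ to the first $k-1$ triples. Its extensions in $R$ form a box in $\{0,1\}^3$ that avoids $111$. They therefore do not include all three unit vectors. If $000$ is an extension, then $a$ has at most three light extensions and belongs to all three $R_j$. Otherwise, its number of light extensions equals the number of $R_j$ containing it. By induction, $R$ has at most $3\cdot3^{k-1}$ light assignments. □

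A coloring of the path with three colors is **balanced** if each color occurs at least $n/6$ times.

**Claim 6.2:** *There are constants $\beta,\gamma>0$ such that, for large $n$, the parents can be ordered with the following property. Every balanced coloring with at most $\beta n$ color changes along the path gives three distinct colors to at least $\gamma n$ triples.*

**Proof of Claim 6.2:** Fix a balanced coloring of the positions, and place the parents in random order. Reveal the positions of the first $\lfloor m/12\rfloor$ triples. At most $n/12$ positions are used, so each of these triples receives three distinct colors with conditional probability at least $12^{-3}$. By a Chernoff bound, for a sufficiently small constant $\gamma>0$, fewer than $\gamma n$ triples do so with probability at most $e^{-\gamma n}$.

There are at most $3\sum_{j\le\beta n}\binom nj2^j$ colorings with at most $\beta n$ changes. For sufficiently small $\beta$, this is less than $e^{\gamma n}$. A union bound proves the claim. □

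Use this order, and suppose $G$ has a positive embedding in a BN of cost $W$. In a corresponding moral decomposition, delete an edge with at least $n/3$ parents assigned to each side. Split the larger side in the same way, leaving at least a third of its parents in each piece. The three components define a balanced coloring.

Suppose one of the deleted tree edges separates $h$ consecutive pairs of the path. Choose every third such pair and fix all the other parents. The distribution of the parents then becomes, up to a positive scalar, a Kronecker product of at least $h/3$ nonsingular $2\times2$ matrices. Its rank across that tree edge is thus at least $2^{h/3}$. Lemma 2.3 bounds this rank by $W$. Consequently, the coloring has at most $6\log W$ changes.

If $6\log W>\beta n$, we are done. Otherwise, $k\ge\gamma n$ triples have one bit in each component. Set all other triples to $000$, and set the child to 1. By Lemma 2.3, the resulting function is a sum of at most $W^2$ products of three nonnegative functions.

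The distribution of the parents is strictly positive. Hence the supports of these products are boxes that cover all $4^k$ light assignments and contain no critical assignment. Claim 6.1 gives $W^2\ge(4/3)^{\gamma n}$. ■

## 7 Directions for Future Work

Three questions remain open. First, for general CPTs and tree decompositions, our bounds place the optimal base between $\rho$ and $\rho^2$. Closing this gap requires understanding the cost of many simultaneous joins of the form (3).

Second, Theorem 6.4 concerns running times in which the exponent of the input size is independent of the width. It does not exclude a class of superpolynomial cut rank that admits time $s^{f(t)}$.

Finally, our results concern the exact computation of probabilities. The memory construction relies on cancellation, and signed embeddings need not preserve most probable explanations. Corresponding classifications for approximate inference and for most probable explanations may require different parameters.
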